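\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\MP}{Mar\v cenko--Pastur}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\var}{var}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Curie--Weiss matrices by coupling]
{Sample covariance matrices with Curie--Weiss entries: a short proof by coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a $p\times n$ matrix whose entries are $np$ Curie--Weiss spins at a
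fixed inverse temperature $\beta>0$, and let $p\to\infty$ with
$p/n\to y\in[0,\infty)$. Fleermann and Heiny showed that the spectral
distribution of $XX^T$, suitably normalized, converges almost surely to the
\MP{} law if $y>0$ and to the semicircle law if $y=0$. We give a short,
self-contained proof of their theorem. We couple $X$ with a matrix of
independent signs, which reduces the matrix estimates for the dependent model to
the variance of a single sum of independent variables. One argument covers all
$\beta>0$ and both regimes.
\end{abstract}

\keywords{Curie--Weiss, sample covariance matrix, \MP{} law, semicircle law, coupling}
\subjclass[2020]{Primary 60B20; Secondary 60F15, 60G09}
\maketitle

\section{Introduction and Preliminaries}

When data have many coordinates, the eigenvalues of their sample covariance
matrix spread out around those of the population covariance. For independent
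entries this effect is classical. Less is known when every entry of the data
matrix is correlated with every other one. Fleermann and Heiny \cite{FH} settled
a basic model of this kind, in which the entries are Curie--Weiss spins. This
paper gives a simpler proof of their theorem.

For a real $p\times n$ data matrix $X_n$, let $V_n:=n^{-1}X_nX_n^T$ be the
sample covariance matrix. The empirical spectral distribution (ESD) of a real
symmetric $p\times p$ matrix puts mass $1/p$ at each eigenvalue, counted with
multiplicity. We work in the regime
\begin{equation}\label{eq:regime}
n=n_p\to\infty\quad\text{and}\quad \frac pn\to y\in[0,\infty),
\qquad\text{as }p\to\infty.
\end{equation}
If $y=0$, then $n$ may grow arbitrarily fast compared with $p$.

\subsection{Background}

The Stieltjes transform of a probability measure $\nu$ on $\R$ is
$S_\nu(z):=\int(x-z)^{-1}\nu(dx)$, for $z\in\C_+:=\{\Im z>0\}$. We use the
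standard continuity theorem: probability measures $\nu_p$ converge weakly to a
probability measure $\nu$ if and only if $S_{\nu_p}\to S_\nu$ pointwise on
$\C_+$, and it is enough to check this on a set with an accumulation point in
$\C_+$ (see \cite[Theorem B.9]{BS}, combined with Vitali's theorem).

For $y>0$, the \MP{} law $\mu^y$ has density
$(2\pi xy)^{-1}\sqrt{(y_+-x)(x-y_-)}$ on $(y_-,y_+)$, where
$y_\pm=(1\pm\sqrt y)^2$, and an atom of mass $1-1/y$ at $0$ if $y>1$. The
semicircle law $G$ has density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$. Their
Stieltjes transforms solve $yzS^2+(z+y-1)S+1=0$ and $S^2+zS+1=0$, respectively
\cite[Sections 3.3 and 2.3]{BS}.

To treat both limits together, let $\nu^0:=G$, and for $y>0$ let $\nu^y$ be the
image of $\mu^y$ under $x\mapsto(x-1)/\sqrt y$. For every $y\ge0$, the function
$g=S_{\nu^y}(z)$ then solves
\begin{equation}\label{eq:quadratic}
1+(z+\sqrt y)\,g+(1+\sqrt y\,z)\,g^2=0.
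\end{equation}
The matching normalization of a $p\times n$ matrix $X$ is
\[
W(X):=\frac{XX^T-nI}{\sqrt{np}}=\sqrt{\frac np}\Big(\frac1nXX^T-I\Big).
\]
Suppose that the entries of the $p\times n$ matrix $Z$ are i.i.d.\ copies of a
fixed bounded random variable with mean $0$ and variance $1$. Under
\eqref{eq:regime}, the theorems of Mar\v cenko and Pastur \cite{MP} for $y>0$
and of Bai and Yin \cite{BY} for $y=0$ give
\begin{equation}\label{eq:iid}
\E\,\frac1p\tr\big(W(Z)-z\big)^{-1}\longrightarrow S_{\nu^y}(z),
\qquad z\in\C_+.
\end{equation}
We need only this weak form of the two theorems. Its proof is short, and we
include it in Section~\ref{sec:iid}.

\subsection{The model}

\begin{definition}
Let $\beta>0$ and $N\in\N$. The Curie--Weiss$(\beta,N)$ distribution is the
probability measure on $\{-1,1\}^N$ that gives $(x_1,\dots,x_N)$ a mass
proportional to $\exp\big(\frac{\beta}{2N}(x_1+\dots+x_N)^2\big)$.
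\end{definition}

The phase transition at $\beta=1$ enters through the magnetization $m$. If
$\beta\le1$, we set $m:=0$. If $\beta>1$, then $m$ is the unique solution of
$\tanh(\beta m)=m$ in $(0,1)$. In both cases we write $\sigma:=\sqrt{1-m^2}$.

Symmetric matrices built from Curie--Weiss spins were studied in
\cite{FL,HKW,KKsub,FKK}, and sample covariance matrices in \cite{FH}. The proof
in \cite{FH} derives an approximate equation for the Stieltjes transform of the
dependent matrix. Its error term is controlled in every row by high moments of
quadratic forms in non-centered variables. This uses an inequality from
\cite{FKK} and quoted moment bounds for a mixing variable. The critical case
$\beta=1$ needs finer estimates on sums of matrix entries, and $\beta>1$ needs a
second argument with restandardized spins.

We instead compare the dependent matrix directly with an i.i.d.\ one. The
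closest precedents that we know concern Wigner-type matrices and are due to
Kirsch and Kriecherbauer. In \cite{KKex} they use de Finetti's theorem to pass
from a fixed exchangeable sequence to i.i.d.\ entries. In \cite{KKsub} the
comparison with i.i.d.\ signs of mean $\pm m$ motivates a proof by moments, and
the mean is removed by a rank-one perturbation.

Our tools are also known. The mixture formula in Lemma~\ref{lem:mixing} is the
Hubbard--Stratonovich transformation, as in \cite{HKW,FH}. Coupling signs
through common uniform variables is classical, and is applied to the
Curie--Weiss magnetization in \cite{BBE}. The concentration argument in
Lemma~\ref{lem:tools} is that of \cite{GL,EK}. What this paper adds is the
comparison in Lemma~\ref{lem:compare}, which stays accurate enough at $\beta=1$
and for arbitrarily large $n/p$.

\subsubsection*{Objective and structure of this paper}
We prove the main theorem of \cite{FH} in full, without relying on its lemmas.
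Section~\ref{sec:main} states the theorem and the one fact about Curie--Weiss
spins that we need. Section~\ref{sec:proof} contains all proofs. The only
results quoted without proof are the facts on Stieltjes transforms above and
McDiarmid's inequality.

\subsubsection*{Notation}
We write $I$ for the identity matrix and $J$ for the all-ones matrix, with sizes
given by the context. The operator and Frobenius norms are $\|\cdot\|$ and
$\|\cdot\|_F$. For a real symmetric $p\times p$ matrix $A$, the Stieltjes
transform of its ESD is $S_A(z):=p^{-1}\tr(A-z)^{-1}$. For $t\in[-1,1]$, let
$P_t$ be the law on $\{-1,1\}$ with mean $t$.

\section{Main result}\label{sec:main}

The following is \cite[Theorem 5]{FH}. Since $m=0$ for $\beta\le1$, it contains
both temperature ranges of that statement.

\begin{theorem}[Fleermann and Heiny]\label{thm:main}
Fix $\beta>0$ and assume \eqref{eq:regime}. For each $p$, let $X_n$ be a
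$p\times n$ matrix whose entries have the Curie--Weiss$(\beta,np)$ distribution.
Suppose that these matrices live on one probability space, with arbitrary
dependence between different $p$. Then the following hold almost surely as
$p\to\infty$.
\begin{itemize}
\item[(i)] If $y>0$, the ESD of $(1-m^2)^{-1}V_n$ converges weakly to $\mu^y$.
\item[(ii)] If $y=0$, the ESD of $\sqrt{n/p}\,\big((1-m^2)^{-1}V_n-I\big)$
converges weakly to $G$.
\end{itemize}
\end{theorem}

\begin{remark}
The proof works along any sequence of pairs $(p,n)$ with $p\to\infty$ and
$p/n\to y$, and the error probabilities in \eqref{eq:final} are exponentially
small in $p$. The theorem therefore also holds for matrices indexed by $n$,
provided that $p_n/n\to y$ and $p_n/\log n\to\infty$. This includes the
polynomial growth allowed in \cite[Remark 6]{FH}.
\end{remark}

Curie--Weiss spins are distributed as i.i.d.\ signs with a random mean $M$. At
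$\beta=1$ the fluctuations of $M$ are unusually large. However, $XX^T$ is
unchanged by $X\mapsto-X$, so only $M^2$ matters, and $M^2$ obeys the same kind
of bound at every temperature.

\begin{lemma}\label{lem:mixing}
For every $\beta>0$ there is a constant $c>0$ with the following property. For
each $N\in\N$ there is a random variable $M$ with values in $(-1,1)$ such that
the Curie--Weiss$(\beta,N)$ distribution is the mixture $\E[P_M^{\otimes N}]$,
and
\[
\Prob\big(|M^2-m^2|>v\big)\le e^{-cNv^2}\qquad\text{for all }v>0.
\]
\end{lemma}

Related moment bounds are obtained by Laplace's method in \cite{HKW,KKsub}. In
Section~\ref{sec:mixing} we prove the lemma by translating a density, so no
normalizing constant has to be estimated.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix $z\in\C_+$ and put $\eta:=\Im z$. We begin with two lemmas. The first is
standard.

\begin{lemma}\label{lem:tools}
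Let $A$ and $B$ be real symmetric $p\times p$ matrices. Then
\[
\text{\rm i)}\ \ |S_A(z)-S_B(z)|\le\frac{2\rank(A-B)}{p\eta},
\qquad
\text{\rm ii)}\ \ |S_A(z)-S_B(z)|\le\frac{\|A-B\|_F}{\eta^2\sqrt p}.
\]
If $X$ is a real random $p\times n$ matrix with independent rows, then for all
$\epsilon>0$,
\[
\text{\rm iii)}\ \
\Prob\big(|S_{W(X)}(z)-\E S_{W(X)}(z)|>\epsilon\big)
\le4e^{-p\eta^2\epsilon^2/16}.
\]
\end{lemma}

\begin{proof}
Both resolvents have norm at most $1/\eta$, and their difference is
\[
K:=(A-z)^{-1}-(B-z)^{-1}=(A-z)^{-1}(B-A)(B-z)^{-1}.
\]
Thus i) follows from $|\tr K|\le\rank(K)\|K\|$, and ii) follows from
$|\tr K|\le\sqrt p\,\|K\|_F$.

McDiarmid's inequality \cite{McD} states that if a real function $f$ of $p$
independent variables changes by at most $d$ when one variable is changed, then
$\Prob(|f-\E f|>u)\le2e^{-2u^2/(pd^2)}$. Changing a row of $X$ alters only one
row and one column of $W(X)$, which is a perturbation of rank at most $2$. By i)
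we may take $d=4/(p\eta)$ for the real and imaginary parts of $S_{W(X)}(z)$.
The choice $u=\epsilon/\sqrt2$ gives iii).
\end{proof}

For a $p\times n$ matrix $X$, put
\[
s(X):=S_{W(X/\sigma)}(z).
\]
We write $\Prob_t$ and $\E_t$ when the entries of $X$ are i.i.d.\ with law
$P_t$. The second lemma is the main step.

\begin{lemma}\label{lem:compare}
For all $p,n\in\N$ and $t\in[-1,1]$,
\[
|\E_ts-\E_ms|\le\frac2{p\eta}+\frac1{\sigma^2\eta^2}
\Big(\sqrt{\frac np}\,|t^2-m^2|+2|t^2-m^2|^{1/4}\Big).
\]
\end{lemma}

\begin{proof}
Since $s(-X)=s(X)$, we may assume $t\ge0$. Put $\theta:=t^2-m^2$. Let $U_{il}$
be independent and uniform on $[-1,1]$, and define $p\times n$ sign matrices $X$
and $Y$ by
\[
X_{il}=1\iff U_{il}\le t,\qquad\qquad Y_{il}=1\iff U_{il}\le m.
\]
They have laws $\Prob_t$ and $\Prob_m$, and $\Prob(X_{il}\ne Y_{il})=|t-m|/2$.

The diagonal of $XX^T-YY^T$ vanishes, because all entries of $X$ and $Y$ are
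signs. For $i\ne j$, its $(i,j)$ entry is
\[
\sum_{l=1}^n\big(X_{il}X_{jl}-Y_{il}Y_{jl}\big).
\]
The summands are independent and have mean $\theta$. Each is bounded by $2$ in
modulus and is nonzero with probability at most $|t-m|$. Hence the sum has
variance at most $4n|t-m|$, and so
\[
XX^T-YY^T=n\theta J-n\theta I+D,
\qquad\text{where}\quad\E\|D\|_F^2\le4np^2|t-m|.
\]
Dividing by $\sigma^2\sqrt{np}$ gives $W(X/\sigma)-W(Y/\sigma)$. We remove the
rank-one term $n\theta J$ by Lemma~\ref{lem:tools}~i) and the other two terms by
Lemma~\ref{lem:tools}~ii). This yields
\[
\E|s(X)-s(Y)|\le\frac2{p\eta}
+\frac{n|\theta|\sqrt p+2p\sqrt{n|t-m|}}{\sigma^2\eta^2\,p\sqrt n}.
\]
Finally, $|t-m|^2\le|\theta|$ because $t,m\ge0$.
\end{proof}

\subsection{Reduction to independent entries}

Under $\Prob_m$, the matrix $Z:=(X-mJ)/\sigma$ has bounded i.i.d.\ entries with
mean $0$ and variance $1$, and their law does not depend on $p$. Since
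$X/\sigma-Z$ has rank at most $1$, the difference $W(X/\sigma)-W(Z)$ has rank at
most $2$. So \eqref{eq:iid} and Lemma~\ref{lem:tools}~i) give
$\E_ms\to S_{\nu^y}(z)$.

Let $T_p:=\{t\in[-1,1]:|t^2-m^2|\le n^{-1/2}\}$. By Lemma~\ref{lem:compare},
\[
\sup_{t\in T_p}|\E_ts-\E_ms|
\le\frac2{p\eta}+\frac{p^{-1/2}+2n^{-1/8}}{\sigma^2\eta^2}\longrightarrow0.
\]
Fix $\epsilon>0$. For all large $p$, we thus have
$|\E_ts-S_{\nu^y}(z)|\le\epsilon$ for every $t\in T_p$. Now apply
Lemma~\ref{lem:mixing} with $N=np$ and $v=n^{-1/2}$, and
Lemma~\ref{lem:tools}~iii) under each $\Prob_t$. For all large $p$,
\begin{equation}\label{eq:final}
\begin{split}
\Prob\big(|s(X_n)-S_{\nu^y}(z)|>2\epsilon\big)
&\le\Prob(M\notin T_p)+\sup_{t\in T_p}\Prob_t\big(|s-\E_ts|>\epsilon\big)\\
&\le e^{-cp}+4e^{-p\eta^2\epsilon^2/16}.
\end{split}
\end{equation}
This is summable in $p$. By the Borel--Cantelli lemma, $s(X_n)\to S_{\nu^y}(z)$
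almost surely, whatever the joint law of the matrices. Letting $z$ run through a
countable dense subset of $\C_+$, we conclude that almost surely the ESD of
\[
W(X_n/\sigma)=\sqrt{n/p}\,\big((1-m^2)^{-1}V_n-I\big)
\]
converges weakly to $\nu^y$. For $y=0$ this is (ii). For $y>0$ it gives (i),
because $(1-m^2)^{-1}V_n=I+\sqrt{p/n}\,W(X_n/\sigma)$ and $p/n\to y$. This
proves Theorem~\ref{thm:main}, given Lemma~\ref{lem:mixing} and the classical
limit \eqref{eq:iid}. \qed

\subsection{Proof of Lemma \ref{lem:mixing}}\label{sec:mixing}

Let $\Phi(h):=h^2/(2\beta)-\log\cosh h$. Let $H$ have density proportional to
$e^{-N\Phi}$ on $\R$, and put $M:=\tanh H$. Since
$P_{\tanh h}(x)=e^{hx}/(2\cosh h)$ for $x=\pm1$, we have, up to factors
independent of $x_1,\dots,x_N$,
\[
\E\prod_{i=1}^NP_M(x_i)\ \propto\
\int_\R e^{-\frac{Nh^2}{2\beta}+h\sum_ix_i}\,dh\ \propto\
e^{\frac\beta{2N}(\sum_ix_i)^2}.
\]
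This is the mixture formula.

Put $a:=\beta m$, so that $\tanh a=m$. On $[0,\infty)$, the function
$\Phi'(h)=h/\beta-\tanh h$ is strictly convex and tends to infinity. It vanishes
exactly at $0$ and $a$, which coincide if $\beta\le1$. It is negative on $(0,a)$
and positive on $(a,\infty)$. If $\beta\ne1$, its zeros are simple, by
$\Phi''(0)=1/\beta-1\ne0$ and strict convexity, and we set $k:=2$. If $\beta=1$,
then $\Phi'(h)\sim h^3/3$ as $h\to0$, and we set $k:=4$. In both cases there is
a constant $b=b(\beta)>0$ such that
\[
|\Phi'(h)|\ge b\min\{1,h,|h-a|\}^{k-1},\qquad h\ge0.
\]

Let $0<u\le1$. For $h\ge0$ with $|h-a|>u$, let $h'$ be the point reached by
moving $h$ a distance $u$ towards $a$. The function $\Phi$ decreases along this
segment, and the middle third of the segment has distance at least $u/3$ from
both $0$ and $a$. Hence $\Phi(h)-\Phi(h')\ge b(u/3)^k$. As $\Phi$ is even, the
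density $\rho$ of $|H|$ is proportional to $e^{-N\Phi}$ on $[0,\infty)$, so
$\rho(h)\le e^{-bN(u/3)^k}\rho(h')$. The map $h\mapsto h'$ is injective and is a
translation on each side of $a$. Integrating over $h$ therefore gives
\[
\Prob\big(\big||H|-a\big|>u\big)\le e^{-bN(u/3)^k}.
\]

We may assume $v\le1$, since $|M^2-m^2|\le1$. If $\beta\ne1$, we use
$|M^2-m^2|\le2\big||H|-a\big|$ and take $u=v/2$. If $\beta=1$, then $a=m=0$, and
we use $M^2\le H^2$ and take $u=\sqrt v$. In both cases the lemma follows with
$c=b/81$. \qed

\subsection{Proof of (\ref{eq:iid})}\label{sec:iid}

For completeness we prove the classical limit, by the usual resolvent argument
\cite[Section 3.3]{BS}. Second moments and a single row suffice, because the
entries are independent and centered and we only need the expectation.

Put $r:=\sqrt{p/n}$, $A:=W(Z)$, $R:=(A-z)^{-1}$ and $g_p:=\E S_A(z)$. By
symmetry, $g_p=\E R_{11}$. Let $x^T$ be the first row of $Z$, and let $\tilde Z$
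consist of the other rows. Let $\tilde A$ be $A$ without its first row and
column, and put $\tilde R:=(\tilde A-z)^{-1}$. The Schur complement formula
reads
\[
\frac1{R_{11}}=A_{11}-z-x^TQx,
\qquad Q:=\frac1{np}\tilde Z^T\tilde R\tilde Z.
\]
Since $n^{-1}\tilde Z\tilde Z^T=I+r\tilde A$ commutes with $\tilde R$, cyclicity
of the trace gives
\[
\tr Q=\frac{\tr B}p,\qquad\|Q\|_F^2=\frac{\|B\|_F^2}{p^2},
\qquad\text{where}\quad B:=\tilde R(I+r\tilde A)=rI+(1+rz)\tilde R.
\]
As $\|B\|$ is bounded, $\|Q\|_F^2=O(1/p)$. Replacing the first row and column of
$A$ by zeros is a perturbation of rank at most $2$, so
$p^{-1}\tr\tilde R=S_A(z)+O(1/p)$ by Lemma~\ref{lem:tools}~i). Hence
\[
\tr Q=r+(1+rz)S_A(z)+O(1/p).
\]

Let $\kappa:=\var(x_1^2)$. The matrix $Q=Q^T$ is independent of $x$, and the
variables $x_i^2-1$ and $x_ix_j$ $(i<j)$ are pairwise orthogonal in $L^2$.
Therefore
\[
\E|x^TQx-\tr Q|^2\le(\kappa+2)\,\E\|Q\|_F^2=O(1/p),
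\qquad\E A_{11}^2=\kappa/p.
\]
Moreover, $\E|S_A(z)-g_p|=O(p^{-1/2})$ by Lemma~\ref{lem:tools}~iii). Together
these estimates show that
\[
\E\big|R_{11}^{-1}+z+r+(1+rz)g_p\big|\longrightarrow0.
\]
Multiply the expression inside the modulus by $R_{11}$, which is bounded by
$1/\eta$, and take expectations. We get $1+(z+r)g_p+(1+rz)g_p^2\to0$. Since
$r\to\sqrt y$, subtracting \eqref{eq:quadratic} with $g=S_{\nu^y}(z)$ gives
\[
(g_p-g)\big(z+\sqrt y+(1+\sqrt y\,z)(g_p+g)\big)\longrightarrow0.
\]
Take $z=\mathrm i\eta$ with $\eta\ge2+2\sqrt y$. As $|g_p|,|g|\le1/\eta$, the
second factor has modulus at least $\eta-2/\eta-2\sqrt y\ge1$, so $g_p\to g$ for
these $z$. Finally, $g_p$ is the Stieltjes transform of the expected ESD of $A$,
so the continuity theorem extends the convergence to all of $\C_+$. \qed

\end{document}
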